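# A Short Proof that Heterogeneous Mixed Strategies Can Reverse Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two populations whose distributions of mixed strategies follow the replicator continuity equations of Lahkar and Seymour. The main finding of these authors is that, in suitable 2 × 2 coordination games, their equations and the classical replicator dynamic lead from the same mean strategies to opposite pure equilibria. We give a short, self-contained proof. Each population is assigned an area, the larger payoff-weighted area decides the outcome, and heterogeneity increases the area. The proof covers every non-degenerate distribution on (0, 1) with mean below its mixed equilibrium value, facing a homogeneous population with an interior strategy above its own. It also yields the exact range of payoffs for which this reversal occurs. In addition, we rederive the solution formula for finite two-player games, and classify long-run behaviour in generic 2 × 2 games with no initial mass on pure strategies.

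## 1 Introduction

This paper concerns equilibrium selection when the members of a population use different mixed strategies. An observer of such a population sees only how often each action is played, that is, the mean strategy. One would like to know whether this is enough to predict long-run play.

Lahkar and Seymour (2008), henceforth LS, showed that it is not. In their model, randomly matched agents learn by reinforcement, and the distribution of strategies in each population obeys a continuity equation. Their main result (LS, section 9.3 and Appendix A.5) concerns 2 × 2 coordination games. One population has two types, the other has one, and the two means lie on opposite sides of the mixed equilibrium. The payoffs can then be chosen so that the continuity equations select one pure equilibrium, while the replicator dynamic started at the same means selects the other.

Our proof has three steps. First, learning adds the same amount to the log-odds of every agent in a population, which leaves two scalar differential equations. Second, we attach to each population an area, called its *resistance*. A conserved quantity keeps the population with the larger weighted resistance a fixed distance from its mixed equilibrium value, so the other population is pushed in one direction for ever. Third, Jensen's inequality shows that heterogeneity raises resistance. The resulting Theorem 4.2 allows any non-degenerate distribution on $(0,1)$ in place of two types.

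The reduced equations, their conserved quantity and the idea of using concavity are due to LS. The simplification lies in what connects these ingredients.

- LS obtain the reduction from Liouville's formula and a differential equation for a Jacobian determinant. We use one moving test function.
- LS determine the limit by linearizing at a saddle, locating the initial point relative to the separatrices, and finding the asymptotes of level curves under logarithmic integrability assumptions. We replace all of this by the single inequality (9).
- LS separate the two dynamics by comparing their rest points through a polynomial computation specific to two types. We observe that one graph lies below another.

For the classical replicator dynamic, conserved quantities are a familiar tool (Hofbauer, 1996). Zhang and Hofbauer (2015) and Panageas and Piliouras (2016) use them to find basins of attraction in coordination games. Hirota (2026, Theorem 2.2 and Proposition 7.1) describes these basins by the sign of a sum of two integrals, using a forward invariance argument. For homogeneous populations, our Lemma 4.1 is a form of this known criterion. Effects of heterogeneity on selection are also found by Lahkar and Seymour (2013) in symmetric 3 × 3 games, and numerically by Hu, Soh and Piliouras (2023) under smooth fictitious play. The only earlier proof we know of the 2 × 2 reversal is that of LS. No result of these papers is assumed below.

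Section 2 states the model and section 3 solves it. Section 4 proves the main theorem. Section 5 treats generic 2 × 2 games, and section 6 concludes. The appendix serves section 5 and is not needed for the main theorem.

## 2 Replicator Continuity Equations

Let $\Delta$ be the simplex of mixed strategies on $n$ actions. For a payoff vector $c\in\mathbb R^n$, the replicator vector field is
$$v_c(x)_i=x_i(c_i-x\cdot c).$$
Let $c(t)$, $t\ge0$, be continuous. A *solution* of the continuity equation $\partial_tP_t+\nabla\cdot(P_tv_{c(t)})=0$ is a weakly continuous path of probability measures on $\Delta$ such that
$$\frac{d}{dt}\int\phi\,dP_t=\int\nabla\phi\cdot v_{c(t)}\,dP_t\qquad\text{for all smooth }\phi. \tag{1}$$
This is the form in which the equation arises in LS (their equation (22)), for example under the learning rule of Börgers and Sarin (1997). It accommodates both densities and point masses.

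Now take a finite two-player game with payoff matrices $U$ and $V$, each with rows indexed by the player's own actions. The two populations have distributions $P_t,Q_t$, with means $\langle x\rangle_t,\langle y\rangle_t$. The *replicator continuity equations* are
$$\partial_tP_t+\nabla\cdot\big(P_t\,v_{U\langle y\rangle_t}\big)=0,\qquad \partial_tQ_t+\nabla\cdot\big(Q_t\,v_{V\langle x\rangle_t}\big)=0. \tag{2}$$
The classical *replicator dynamic* is
$$\dot x=v_{Uy}(x),\qquad \dot y=v_{Vx}(y). \tag{3}$$
Convergence of measures always means weak convergence.

## 3 Solution of the Replicator Continuity Equations

### 3.1 A given payoff stream

For $C\in\mathbb R^n$, define $T_C:\Delta\to\Delta$ by
$$(T_Cx)_i=\frac{x_ie^{C_i}}{\sum_jx_je^{C_j}}.$$
Directly from the definition,
$$T_0=\mathrm{id},\qquad T_CT_D=T_{C+D},\qquad \frac{d}{d\varepsilon}T_{\varepsilon c}\,x\Big|_{\varepsilon=0}=v_c(x). \tag{4}$$
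We write $T_CP$ for the image of a measure $P$ under $T_C$.

**Proposition 3.1** *Let $C(t)=\int_0^tc(s)\,ds$. For every initial probability measure $P_0$, the unique solution of (1) is $P_t=T_{C(t)}P_0$.*

*Proof.* By (4), $\frac{d}{dt}T_{C(t)}x=v_{c(t)}(T_{C(t)}x)$. Differentiating $\int\phi(T_{C(t)}x)\,dP_0(x)$ therefore gives (1).

Conversely, let $P_t$ be any solution, and put $\phi_s=\phi\circ T_{-C(s)}$. Since $\phi_{s+h}=\phi_s\circ T_{C(s)-C(s+h)}$, (4) gives $\partial_s\phi_s=-\nabla\phi_s\cdot v_{c(s)}$. By (1), the two partial derivatives of $(s,t)\mapsto\int\phi_s\,dP_t$, which are continuous, cancel when $s=t$. Hence $\int\phi_t\,dP_t=\int\phi\,dP_0$ for all smooth $\phi$. That is, $T_{-C(t)}P_t=P_0$. ∎

This is the standard duality argument for transport equations (see Ambrosio, Gigli and Savaré, 2005, section 8.1). For measures carried by the interior of $\Delta$, it needs only test functions with compact support there. It therefore also applies to probability densities that solve the equation classically in the interior.

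The next corollary is Proposition 6.2 of LS. The main theorem does not depend on it.

**Corollary 3.2** *If $P_0$ has density $p_0$, then $P_t$ has density*
$$p(x,t)=p_0\big(T_{-C(t)}x\big)\,\frac{e^{-\sum_iC_i(t)}}{\big(\sum_ix_ie^{-C_i(t)}\big)^n}.$$

*Proof.* In the usual log-odds coordinates $z_i=\ln(x_i/x_n)$, $i<n$, the map $T_C$ is a translation. The matrix $\partial z_i/\partial x_j=\delta_{ij}/x_i+1/x_n$ has determinant
$$\frac{1+\sum_{i<n}x_i/x_n}{x_1\cdots x_{n-1}}=\frac1{x_1\cdots x_n}.$$
So the density in the coordinates $z$ is $p\prod_ix_i$, and it is simply translated. Thus $p(x,t)\prod_ix_i=p_0(\xi)\prod_i\xi_i$ with $\xi=T_{-C(t)}x$, which is the stated formula. ∎

### 3.2 Distributional Replicator Dynamics

**Corollary 3.3** *For any $P_0,Q_0$, the system (2) has exactly one solution. It is $(T_{C(t)}P_0,\,T_{D(t)}Q_0)$, where*
$$\dot C=U\int T_Dy\,dQ_0(y),\qquad \dot D=V\int T_Cx\,dP_0(x),\qquad C(0)=0,\quad D(0)=0. \tag{5}$$

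*Proof.* Apply Proposition 3.1 to the continuous payoff streams $U\langle y\rangle_t$ and $V\langle x\rangle_t$. It shows that a path solves (2) exactly when it has the stated form with $(C,D)$ solving (5). The right side of (5) is globally Lipschitz, since by (4) every $\partial(T_Cx)_i/\partial C_j$ lies in $[-1,1]$. So (5) has a unique solution for all time. ∎

LS call (5) the *distributional replicator dynamics*. If $P_0$ and $Q_0$ are point masses, they remain so, and their locations follow (3). Statements about (2) therefore include the replicator dynamic as a special case.

## 4 Application: 2 × 2 Coordination Games

### 4.1 The reduced dynamics

With two actions, identify a mixed strategy with the probability of action 1. The payoff advantages of action 1 for the two players are
$$\begin{aligned}
(u_{11}-u_{21})y-(u_{22}-u_{12})(1-y)&=\lambda_U(y-\bar y),\\
(v_{11}-v_{21})x-(v_{22}-v_{12})(1-x)&=\lambda_V(x-\bar x).
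\end{aligned}\tag{6}$$
In a *coordination game* the four payoff differences are positive. Equivalently, $\lambda_U,\lambda_V>0$ and the mixed equilibrium $(\bar x,\bar y)$ lies in $(0,1)^2$. All such values of the four parameters occur.

From now on, $P_0$ and $Q_0$ are probability measures on $(0,1)$, with means $x_0$ and $y_0$. The map $T_C$ depends only on $a=C_1-C_2$, and we write
$$T_ax=\frac{xe^a}{1-x+xe^a},\qquad m_P(a)=\int T_ax\,dP(x).$$
By bounded convergence, $T_aP_0$ tends to $\delta_0$ as $a\to-\infty$ and to $\delta_1$ as $a\to\infty$. Its mean $m_{P_0}(a)$ is continuous and strictly increasing from 0 to 1. The same holds for $Q_0$. Hence
$$f=m_{P_0}-\bar x,\qquad g=m_{Q_0}-\bar y$$
are strictly increasing, with unique zeros $\bar A$ and $\bar B$. For $A=C_1-C_2$ and $B=D_1-D_2$, the system (5) becomes
$$\dot A=\lambda_U\,g(B),\qquad \dot B=\lambda_V\,f(A),\qquad A(0)=B(0)=0. \tag{7}$$

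### 4.2 A selection rule

Put
$$F(a)=\int_{\bar A}^af,\qquad G(b)=\int_{\bar B}^bg.$$
These functions are non-negative, and vanish only at $\bar A$ and $\bar B$ respectively. The *resistances* of the two populations are $r(P_0)=F(0)$ and $s(Q_0)=G(0)$. They do not depend on $\lambda_U,\lambda_V$. Geometrically, $r(P_0)$ is the area between the graph of $m_{P_0}$ and the level $\bar x$, from $a=0$ to the crossing point. In particular,
$$r(P_0)=\int_0^\infty\big(\bar x-m_{P_0}(a)\big)_+\,da\qquad\text{if }x_0<\bar x. \tag{8}$$

**Lemma 4.1** *In a coordination game, suppose that $\lambda_Vr(P_0)>\lambda_Us(Q_0)$. Then $x_0\neq\bar x$, and $(P_t,Q_t)$ converges to $(\delta_0,\delta_0)$ if $x_0<\bar x$ and to $(\delta_1,\delta_1)$ if $x_0>\bar x$. If instead $\lambda_Vr(P_0)<\lambda_Us(Q_0)$, the same holds with $y_0,\bar y$ in place of $x_0,\bar x$.*

*Proof.* By symmetry it suffices to treat the first case. By (7), $\lambda_VF(A)$ and $\lambda_UG(B)$ have the same time derivative, namely $\lambda_U\lambda_Vf(A)g(B)$. Since $G\ge0$,
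$$\lambda_VF(A(t))\ \ge\ \lambda_Vr(P_0)-\lambda_Us(Q_0)\ >\ 0\qquad\text{for all }t\ge 0. \tag{9}$$
As $F(\bar A)=0$, the path $A(t)$ never enters some interval $(\bar A-\varepsilon,\bar A+\varepsilon)$. In particular $x_0-\bar x=f(0)\ne0$.

If $x_0<\bar x$, then $A$ starts below this interval and so stays below it. Therefore $\dot B\le\lambda_Vf(\bar A-\varepsilon)<0$, and $B\to-\infty$. Eventually $\dot A\le\lambda_Ug(\bar B-1)<0$, so $A\to-\infty$ too. If $x_0>\bar x$, the signs are reversed. ∎

### 4.3 Reversal of the selected equilibrium

**Theorem 4.2** *Fix $\bar x,\bar y\in(0,1)$. Let $P_0$ be a probability measure on $(0,1)$, not a point mass, with mean $x_0<\bar x$. Let $Q_0=\delta_{y_0}$ with $\bar y<y_0<1$. Then*
$$\frac{r(\delta_{x_0})}{s(Q_0)}<\frac{\lambda_U}{\lambda_V}<\frac{r(P_0)}{s(Q_0)} \tag{10}$$
*defines a non-empty interval of positive ratios. For all $\lambda_U,\lambda_V>0$ satisfying (10):*

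1. *The replicator dynamic (3) started at $(x_0,y_0)$ converges to $(1,1)$.*
2. *The solution of (2) started at $(P_0,Q_0)$ converges to $(\delta_0,\delta_0)$. Its means thus go from $(x_0,y_0)$ to $(0,0)$.*

*Proof.* For $a>0$, the map $x\mapsto T_ax$ is strictly concave, because its derivative $e^a/(1+(e^a-1)x)^2$ is strictly decreasing. Jensen's inequality gives
$$m_{P_0}(a)<T_ax_0=m_{\delta_{x_0}}(a)\qquad\text{for all }a>0.$$
Both sides are below $\bar x$ for small $a$, so (8) yields $r(P_0)>r(\delta_{x_0})>0$. Also $s(Q_0)>0$, since $y_0\ne\bar y$. The interval is therefore non-empty. Now apply Lemma 4.1 to $(\delta_{x_0},Q_0)$ and to $(P_0,Q_0)$. ∎

### 4.4 Examples

The class of examples in LS is $P_0=(1-\alpha)\delta_{a_0}+\alpha\delta_{a_1}$, where
$$0<a_0<\bar x<a_1<1,\qquad 0<\alpha<\frac{\bar x-a_0}{a_1-a_0}.$$
The upper bound on $\alpha$ says that $x_0<\bar x$, so Theorem 4.2 covers the whole class.

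Particular cases can be checked without solving a differential equation. Since $r(P_0)=\max_a\{F(0)-F(a)\}$, integrating $f$ gives
$$r(P_0)=\max_a\Big\{\bar xa-\int\ln(1-x+xe^a)\,dP_0(x)\Big\}.$$
For a point mass this equals $\bar x\ln\frac{\bar x}{x_0}+(1-\bar x)\ln\frac{1-\bar x}{1-x_0}$, and similarly for $s$.

The numerical example in Figure 2 of LS has $(\bar x,\bar y)=(0.6,0.3)$, $P_0=\frac23\delta_{0.2}+\frac13\delta_{0.8}$, $y_0=0.5$ and $\lambda_U/\lambda_V=1.2$. Taking $a=\ln3$ to bound $r(P_0)$, we find
$$r(\delta_{0.4})<0.082,\qquad 0.098<1.2\,s(\delta_{0.5})<0.099,\qquad r(P_0)>0.116.$$
So (10) holds.

One can also fix the game and vary the distributions.

**Corollary 4.3** *Fix any 2 × 2 coordination game, and any $0<x_0<\bar x$ and $\bar y<y_0<1$. Each of $(\delta_0,\delta_0)$ and $(\delta_1,\delta_1)$ is the limit of a solution of (2) with initial means $(x_0,y_0)$.*

*Proof.* For $0<\varepsilon<1$, the measure
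$$P^\varepsilon=(1-x_0)\delta_{\varepsilon x_0}+x_0\delta_{1-\varepsilon(1-x_0)}$$
has mean $x_0$. As $\varepsilon\to0$, we have $m_{P^\varepsilon}(a)\to x_0$ for each $a$. So $r(P^\varepsilon)\to\infty$, by (8) and Fatou's lemma. For small $\varepsilon$, Lemma 4.1 shows that $(P^\varepsilon,\delta_{y_0})$ leads to $(\delta_0,\delta_0)$.

Spreading population 2 instead makes $s(Q_0)=\int_{-\infty}^0(m_{Q_0}(b)-\bar y)_+\,db$ arbitrarily large, and gives the other limit. ∎

## 5 Application: Generic 2 × 2 Games

The functions $F$ and $G$ also settle the remaining cases. The following proposition is proved in the appendix.

**Proposition 5.1** *Suppose that the four payoff differences in (6) are non-zero, and let $P_0,Q_0$ be probability measures on $(0,1)$. If some player has a strictly dominant action, each of $P_t,Q_t$ converges to $\delta_0$ or $\delta_1$. Otherwise $\bar x,\bar y\in(0,1)$, $\lambda_U\lambda_V\ne0$, and the following hold.*

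1. *If $\lambda_U\lambda_V<0$, the solution is periodic or constant.*
2. *If $\lambda_U\lambda_V>0$, the game is a coordination game, after relabelling one player's actions if necessary. Lemma 4.1 gives the limit unless $\lambda_Vr(P_0)=\lambda_Us(Q_0)$. In that case the limit is*
   - *$(\delta_1,\delta_1)$ if $x_0>\bar x$ and $y_0>\bar y$;*
   - *$(\delta_0,\delta_0)$ if $x_0<\bar x$ and $y_0<\bar y$;*
   - *$(T_{\bar A}P_0,T_{\bar B}Q_0)$, whose means are $(\bar x,\bar y)$, otherwise.*

The interval (10) is therefore exact. At either endpoint, the means under one of the two dynamics converge to the mixed equilibrium. Beyond the endpoints, Lemma 4.1 gives both dynamics the same limit.

Apart from its last case, Proposition 5.1 gives the alternative in Proposition 9.1 of LS: convergence to pure strategies, or periodic motion. The last case is non-generic and is absent from their statement, but it does occur. Take $P_0$ and $Q_0$ uniform, $(\bar x,\bar y)=(0.6,0.4)$ and $\lambda_U=\lambda_V>0$. Then $g(-a)=-f(a)$, so the resistances are equal, and the means go from $(0.5,0.5)$ to $(0.6,0.4)$.

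A symmetric game played within one population is the case $V=U$, $Q_0=P_0$, since uniqueness then forces $Q_t=P_t$. In a coordination game, Proposition 5.1 gives $P_t\to\delta_1$ if $x_0>\bar x$ and $P_t\to\delta_0$ if $x_0<\bar x$. This is Proposition 8.2 of LS.

## 6 Discussion and Conclusion

The proof identifies the cause of the reversal. Agents near a pure strategy respond weakly to payoffs. A given cumulative payoff advantage therefore moves the mean of a dispersed population less than that of a homogeneous population with the same initial mean. When two populations pull towards different equilibria, dispersion helps a population to hold its position until the other gives way.

The solution in section 3 holds for any finite number of actions. The selection rule relies on each population having a single cumulative payoff difference, and we claim it only for 2 × 2 coordination games.

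## A Appendix

### A.1 Proof of Proposition 5.1

*A dominant action.* By (5), $\dot A$ and $\dot B$ are the left sides of (6) evaluated at the current means. Suppose that player 1, say, has a strictly dominant action. Then $\dot A$ has a fixed sign and is bounded away from zero, so $A\to\pm\infty$ and $\langle x\rangle_t$ tends to 1 or 0. Hence $\dot B$ tends to $v_{11}-v_{21}$ or to $v_{12}-v_{22}$. Both are non-zero, so $B$ tends to $\infty$ or $-\infty$.

If neither player has a strictly dominant action, both affine functions in (6) change sign in $(0,1)$. Then (7) holds, $(\bar A,\bar B)$ is its only rest point, and $\lambda_VF(A)-\lambda_UG(B)$ is constant, as in Lemma 4.1.

*Part 1.* Here $|\lambda_V|F(A)+|\lambda_U|G(B)$ is constant. This function is continuously differentiable and strictly convex, tends to infinity at infinity, and vanishes at the rest point. Each positive level set is thus a closed curve on which the vector field does not vanish. A non-constant solution goes round such a curve in finite time, so $(P_t,Q_t)$ is periodic.

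*Part 2.* Relabelling one player's actions changes the signs of both $\lambda_U$ and $\lambda_V$, so we may take them positive. It remains to treat the case in which $\lambda_VF(A)=\lambda_UG(B)$ at all times.

A solution that starts at the rest point is constant. Any other solution never reaches the rest point, by uniqueness. Since $F(A)$ and $G(B)$ can only vanish together, $f(A)$ and $g(B)$ then never vanish, and they keep the signs of $x_0-\bar x$ and $y_0-\bar y$. (Piliouras et al., 2021, section 4.4, make the same observation for the classical dynamic.)

If both signs are positive, $A$ and $B$ increase. Hence $\dot A\ge\lambda_Ug(0)>0$ and $\dot B\ge\lambda_Vf(0)>0$, and both tend to $\infty$. The case of two negative signs is symmetric.

If $f(A)<0<g(B)$, then $A$ increases and stays below $\bar A$, while $B$ decreases and stays above $\bar B$. The solution therefore converges, and its limit must be the rest point. The case $g(B)<0<f(A)$ is symmetric. ∎
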